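# Local Controllability of Fine-Tuning by Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, Xu and Li (2024) model a fine-tuned network as a controlled differential equation. Their main theorem says that if the controller is symmetric and spans all directions over a dataset, then the outputs on that dataset can be moved to any nearby values. Their argument uses linearization and time averaging. This paper gives a short direct proof. The controller stays off until just before the final time, and then repeatedly spends half of the remaining time cancelling the current error. In a suitable norm, one inequality is preserved at every step and forces the final error to be zero. The proof needs no linearization, Grönwall estimate, fixed-point theorem or inverse function theorem. It works for every control scale and uses the spanning condition only at the final time. Two examples settle how the original statement must be read.

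## 1. Introduction

Parameter-efficient fine-tuning adapts a pre-trained network by freezing its weights and training small added modules (Hu et al., 2021; Chen et al., 2022). Zhang et al. (2024) treat these modules as controllers and ask when one control can adjust the outputs of $N$ samples independently. Their Theorem 4.2 gives a sufficient condition: the velocities offered by the controller should be symmetric and should span the joint state space along the frozen trajectory.

Their proof expands the trajectory in the control scale $\varepsilon$, solves the linearized equation with fundamental matrices, and approximates combinations of velocities by rapid switching. The expansion and the switching each leave an error. The theorem asserts that targets are reached exactly, so a further argument is needed to remove these errors, and that step is not written out.

We observe that an argument for removing errors proves the whole theorem by itself. Near the final time, each control value moves the state away from the frozen trajectory at an almost constant velocity. If the length of a vector is measured by the time needed to produce it, a correction lasting time $\ell$ misses by at most $\ell/2$. That miss can be corrected in time $\ell/2$, and so on. The durations have a finite sum, and the errors tend to zero.

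The paper makes two contributions. (1) We prove the theorem from continuity and the basic existence and uniqueness theorem for ordinary differential equations, with a weaker hypothesis and for every $\varepsilon>0$. (2) We show that two phrases in the original statement must be understood as its proof uses them, since their literal readings make the statement false.

## 2. Related Works

**Control for Fine-Tuning.** The continuous-time view of residual networks goes back to E (2017) and Haber & Ruthotto (2017). Simultaneous control of finitely many samples by neural vector fields is studied by Cheng et al. (2023) and Gugat (2026), among others. The setting and the theorem considered here are due to Zhang et al. (2024). We know of no later proof written for that theorem, so the other natural comparisons are the general methods of control theory.

**First-Order Controllability.** The criterion is of a classical type. For autonomous systems, local controllability from positively spanning velocities goes back to Petrov (1968). Along a trajectory, the standard route uses needle variations and Brouwer's theorem (Pontryagin et al., 1962; Agrachev & Sachkov, 2004). A light version at an equilibrium, based on Grönwall's lemma and Brouwer's theorem, appears in Beauchard et al. (2024, Appendix A.3). Another route uses inverse mapping theorems for set-valued maps (Frankowska, 1990). The usual linear test (Trélat, 2023) does not apply, because the controller need not be differentiable and the control set may be finite.

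**Successive Corrections.** Reaching a target through geometrically shrinking corrections is the idea behind the Banach open mapping theorem and the theorem of Graves (1950). Placing the corrections on shrinking time intervals is familiar from Lebeau & Robbiano (1995). The closest method to ours is the time iteration with tangent vectors, presented by Marbach (2026, Section 4) for control-affine systems at an equilibrium by way of concatenation estimates.

We claim neither the first-order criterion nor the idea of iteration as new. Our contribution is the reduction to a single invariant, obtained by subtracting the frozen trajectory, working at the final time, and choosing a norm that measures duration. Two controlled trajectories are never compared, so no concatenation or continuous-dependence estimate is required.

## 3. A Control Formulation

We recall the model of Zhang et al. (2024) and rewrite it in terms of the deviation from the frozen trajectory.

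### 3.1. Preliminary and Notations

The frozen network and its controlled version are

$$\dot x(s)=h(x(s),s), \tag{1}$$

$$\dot{\tilde x}(s)=h(\tilde x(s),s)+\varepsilon\, g(u(s),\tilde x(s)),\qquad \tilde x(0)=x(0), \tag{2}$$

for $s\in[0,S]$, with states in an open domain $\Omega\subset\mathbb R^D$. There is a partition $0=s_0<\dots<s_L=S$ such that $h$ is $C^2$ on each $\Omega\times[s_l,s_{l+1}]$. A control is a measurable function with values in a compact set $\mathcal U$ containing $0$, and solutions are understood in the integral sense. The maps from initial to final state in (1) and (2) are denoted by $\varphi$ and $\varphi_{\varepsilon,u}$.

Fix a dataset $X=\{x_i\}_{i=1}^N$, and let $x_i(s)$, $s\in[0,S]$, be the solution of (1) starting at $x_i$. Put $n=ND$ and $\mathbf x(s)=(x_1(s),\dots,x_N(s))\in\mathbb R^n$. For $\mathbf y=(y_1,\dots,y_N)$, write

$$H(\mathbf y,s)=\big(h(y_i,s)\big)_{i=1}^N,\qquad G(u,\mathbf y)=\big(g(u,y_i)\big)_{i=1}^N .$$

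### 3.2. Dynamics of the Deviation

Apply the same control to all samples, and let $\tilde{\mathbf x}(s)$ be the stacked solution of (2). The deviation $z=\tilde{\mathbf x}-\mathbf x$ satisfies

$$\dot z(s)=F(z(s),s,u(s)),\qquad z(0)=0, \tag{3}$$

where

$$F(z,s,u)=H(\mathbf x(s)+z,s)-H(\mathbf x(s),s)+\varepsilon\,G(u,\mathbf x(s)+z).$$

This is an exact change of variables. At $z=0$ the two drift terms cancel. In particular, the velocity at the endpoint of the frozen trajectory is

$$b(u):=F(0,S,u)=\varepsilon\,G(u,\mathbf x(S)). \tag{4}$$

## 4. Controllability Analysis

We first state the theorem and then examine its wording. Complete proofs are in Appendix A.

### 4.1. A Sufficient Condition at the Final Time

Let

$$\mathcal R_\varepsilon=\{(\varphi_{\varepsilon,u}(x_1),\dots,\varphi_{\varepsilon,u}(x_N)) : u\in L^\infty([0,S],\mathcal U)\},$$

where $u$ ranges over the controls whose solutions exist on $[0,S]$.

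**Definition 4.1.** The system is *locally controllable over $X$* if, for some $\varepsilon>0$, the set $\mathcal R_\varepsilon$ contains an open neighborhood of $\mathbf x(S)=(\varphi(x_1),\dots,\varphi(x_N))$.

Denote the set of controller velocities over the dataset by

$$E(s)=\{G(u,\mathbf x(s)) : u\in\mathcal U\}\subset\mathbb R^n .$$

**Theorem 4.2.** *Let $g$ be locally Lipschitz, with $g(0,\cdot)\equiv0$. Suppose that $E(S)=-E(S)$ and that $E(S)$ spans $\mathbb R^n$. Then, for every $\varepsilon>0$, the set $\mathcal R_\varepsilon$ contains an open neighborhood of $\mathbf x(S)$. In particular, the system is locally controllable over $X$.*

*Proof Idea.* Choose a basis among the velocities $b(u)$ and use the $\ell^1$ norm in that basis. At these velocities, a displacement $d$ can be produced in time $\|d\|$. Near the endpoint, the true velocities differ from them by at most $1/2$. Suppose the distance to the target is at most half of the remaining time. We can then spend that half on a correction, after which the distance is again at most half of the remaining time. At time $S$ the distance is zero. Appendix A.1 gives the details. □

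*Remark 4.3.* Theorem 4.2 of Zhang et al. (2024) assumes spanning at every $s\in[0,S]$ and concludes for some $\varepsilon$, so it follows from the theorem above. Our control takes at most $2n+1$ values, and its switching times accumulate only at $S$. It is therefore admissible in their definition, which allows all of $L^\infty([0,S],\mathcal U)$.

### 4.2. Insights on the Wording of the Statement

The original definition says that the reachable set *is* an open neighborhood. This has to mean that it contains one, as in Definition 4.1.

**Proposition 4.4.** *There is a smooth system with $g(0,\cdot)\equiv 0$ for which every $E(s)$ is symmetric and spanning, but $\mathcal R_\varepsilon$ is not open for any $\varepsilon>0$.*

The original symmetry assumption is described as symmetry of the image set of $g$. It asks, given $u$ and $x$, for a value $v$ with $g(v,x)=-g(u,x)$. The original proof needs one $v$ to serve all samples, because its Lemma A.1 realizes signed combinations of velocities by a common control. Our hypothesis $E(S)=-E(S)$ asks for this only at the $N$ final states. If $v$ may change from sample to sample, no proof is possible.

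**Proposition 4.5.** *There is a system with $g$ locally Lipschitz, $g(0,\cdot)\equiv0$, the set $g(\mathcal U,x)$ symmetric for each single $x$, and every $E(s)$ spanning, which is not locally controllable.*

## 5. Conclusion

The controllability theorem of Zhang et al. (2024) follows from keeping the error below half of the remaining time at a sequence of midpoints. The proof constructs the control explicitly and reaches the target exactly. It never differentiates the network or the controller with respect to the state, and it needs the spanning condition only at the output.

## A. Proofs of the Theorem and Propositions

The only outside result we use is the Picard–Lindelöf theorem. If a vector field is continuous, and locally Lipschitz in the state uniformly in time, then its initial value problem has a unique solution, which continues as long as it stays in a compact subset of the domain. We apply it on intervals where the control is constant.

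### A.1. Proof of Theorem 4.2

Fix $\varepsilon>0$. We show that $z(S)$ in (3) can take every value in a ball around $0$.

**The norm.** By (4) and the hypotheses, there are $u_j^+,u_j^-\in\mathcal U$ and a basis $b_1,\dots,b_n$ of $\mathbb R^n$ with $b(u_j^\pm)=\pm b_j$. Also $b(0)=0$. Set

$$\mathcal V=\{0,u_1^\pm,\dots,u_n^\pm\},\qquad \Big\|\sum_j a_jb_j\Big\|=\sum_j|a_j| .$$

**The final interval.** The set $\mathcal V$ is finite, and each $F(\cdot,\cdot,u)$ is continuous at $(0,S)$ with value $b(u)$. Hence there is $\tau\in(0,S-s_{L-1})$ such that $F$ is defined and satisfies

$$\|F(z,s,u)-b(u)\|\le\tfrac12\qquad\text{for } \|z\|\le2\tau,\quad S-\tau\le s\le S,\quad u\in\mathcal V. \tag{5}$$

Use the control $0$ until time $S-\tau$. Since $g(0,\cdot)\equiv0$, we have $z(S-\tau)=0$. From then on use only values in $\mathcal V$. By (5), the speed is at most $3/2$ while $\|z\|\le 2\tau$. In the remaining time $\tau$ the solution therefore cannot reach $\|z\|=2\tau$, so it continues to exist and (5) applies along it.

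**The halving step.** Fix a target $w$ with $\|w\|\le\tau/2$. The inequality

$$\|w-z(t)\|\le\tfrac12(S-t) \tag{6}$$

holds at $t=S-\tau$. Suppose the control has been defined up to a time $t\in[S-\tau,S)$ at which (6) holds, and let $t'=(t+S)/2$. Write $w-z(t)=\sum_j a_jb_j$. Then (6) says that $\sum_j|a_j|\le t'-t$.

There is thus room in $[t,t')$ for the following control. For $j=1,\dots,n$ in turn, apply $u_j^+$ or $u_j^-$, according to the sign of $a_j$, for time $|a_j|$. Apply $0$ for the rest of the interval. This gives $\int_t^{t'}b(u(s))\,ds=w-z(t)$, and so by (5),

$$\|w-z(t')\|=\Big\|\int_t^{t'}\big[b(u(s))-F(z(s),s,u(s))\big]\,ds\Big\|\le\tfrac12(t'-t)=\tfrac12(S-t').$$

Hence (6) holds at $t'$.

**The limit.** Repeating this step defines a measurable control $u:[0,S)\to\mathcal V$ for which (6) holds at every $t_k=S-2^{-k}\tau$. The speed is bounded, so $z$ extends continuously to $S$ and solves (3) in integral form on $[0,S]$. Letting $k\to\infty$ in (6) gives $z(S)=w$. Therefore $\mathcal R_\varepsilon$ contains the ball of radius $\tau/2$ around $\mathbf x(S)$. □

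### A.2. Proof of Proposition 4.4

Take $D=N=1$, $\Omega=\mathbb R$, $h=0$, $\mathcal U=[-1,1]$ and $g(u,x)=u$. Then $E(s)=[-1,1]$ for all $s$, while $\mathcal R_\varepsilon=[x_1-\varepsilon S,\,x_1+\varepsilon S]$ is not open. □

### A.3. Proof of Proposition 4.5

Take $D=1$, $\Omega=\mathbb R$, $h=0$, the two samples $x_1=1$ and $x_2=-1$, and

$$\mathcal U=\{(\alpha,\beta)\in[-1,1]^2:\alpha+\beta\ge0\},\qquad g((\alpha,\beta),x)=\alpha\max(x,0)+\beta\min(x,0).$$

The function $g$ is locally Lipschitz and vanishes at the zero control. The value $g((\alpha,\beta),x)$ is reversed by $v=(-\alpha,\alpha)\in\mathcal U$ when $x\ge0$, and by $v=(\beta,-\beta)\in\mathcal U$ when $x<0$. The set $E(s)=\{(\alpha,-\beta):(\alpha,\beta)\in\mathcal U\}$ contains $(1,0)$ and $(0,-1)$, so it spans $\mathbb R^2$.

For any control and any $\varepsilon>0$, solving (2) gives

$$\tilde x_1(S)=\exp\Big(\varepsilon\int_0^S\alpha(s)\,ds\Big),\qquad \tilde x_2(S)=-\exp\Big(\varepsilon\int_0^S\beta(s)\,ds\Big).$$

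Since $\alpha+\beta\ge0$, we have $|\tilde x_1(S)\,\tilde x_2(S)|\ge1$. No point $(\lambda,-1)$ with $0<\lambda<1$ is reachable, so $\mathcal R_\varepsilon$ contains no neighborhood of $\mathbf x(S)=(1,-1)$. □
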